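# The Viscosity Approximation Method under Arbitrary Control: Sharp Recurrence Conditions and a Counterexample with Four Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the viscosity iteration that evaluates one member of a finite or countable family of operators per step, in an arbitrary order. The operators act on a real Hilbert space, are averaged with a common constant, and have a common fixed point. Two conditions are necessary for convergence on all families: the weights have infinite sum, and the weight spent waiting for each operator tends to zero. We prove that these conditions are sufficient for two operators and for three metric projections. They are not sufficient for three proximal operators or four projections on $\ell^2$, whichever weights are used. For the weights $(k+1)^{-\rho}$, $0<\rho\le1$, waiting times $O(k^{\rho/2})$ give strong convergence for every finite family, and waiting times $o(k^{\rho/2})$ give it for every countable family. Neither bound can be relaxed. The construction also yields four closed convex sets with a common point for which an unrestricted product of projections fails to converge weakly.

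**Keywords:** Hilbert space; common fixed points; viscosity approximation; control sequence; unrestricted products; forward–backward operator

**MSC:** 47H09; 47J25; 65K05; 90C25

## 1. Introduction

An image or a signal is often recovered from several pieces of information at once. If the $i$th piece is described by a convex model $\min\phi_1^i+\phi_2^i$, then the points that fit it are the fixed points of the forward–backward operator

$$T_i=\operatorname{prox}_{c_i\phi_2^i}(I-c_i\nabla\phi_1^i).\tag{1}$$

Recovery thus amounts to finding a point of $\Gamma=\bigcap_i Fix(T_i)$.

The methods of Halpern [2] and Moudafi [3] converge strongly to a prescribed fixed point of one operator. For a countable family, Takahashi [4] studied

$$x_{k+1}=\alpha_kg(x_k)+(1-\alpha_k)T_kx_k,\tag{2}$$

where $g$ is a contraction. Hanjing, Bussaban and Suantai [1] added inertia and inner steps to (2). They proved strong convergence under condition (Z) of [5]: if $\{x_k\}$ is bounded and $x_k-T_kx_k\to0$, then all its weak cluster points lie in $\Gamma$. This asks the single operator $T_k$ to represent the whole family in the limit, and it already fails for two alternating projections. He and Guo [6] avoided such hypotheses by using a convex combination of $T_1,\dots,T_k$ at step $k$, and $W$-mappings of growing depth serve a similar purpose [7]. As observed in [1], the method of [6] makes each step more expensive.

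The direct remedy is to use one operator per step and to return to each operator repeatedly:

$$x_{k+1}=\alpha_kg(x_k)+(1-\alpha_k)T_{i_k}x_k.\tag{3}$$

The sequence $\{i_k\}$ is called the *control*. Cyclic control was treated by Bauschke [8]. We ask how irregular the control may be.

For $\alpha_k=0$, the scheme (3) is an *unrestricted product*. Amemiya and Ando [9] proved that such products of projections onto finitely many closed subspaces converge weakly. For closed convex sets with a common point, weak convergence is known for three sets and under additional geometric hypotheses; see Bruck [10] and Dye and Reich [11]. Borodin and Kopecká [12], the latest account known to us, list the general case as open. Strong convergence can fail for two convex sets [13] and for three subspaces [14]. Quasi-cyclic controls with growing waiting times were studied by Tseng [15].

Let $L_i(k)$ be the number of steps from step $k$ up to and including the next use of $T_i$. For uniformly averaged operators with a common fixed point and $\alpha_k=(k+1)^{-\rho}$, $0<\rho\le1$, we obtain the following thresholds.

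| Family | Strong convergence if, for each $i$ | Sharpness |
|---|---|---|
| Two operators, three projections, or finitely many operators in finite dimension | $L_i(k)=o(k^{\rho})$ | The condition is necessary |
| Finitely many operators | $L_i(k)=O(k^{\rho/2})$ | Fails for four operators and $L_i(k)\le\omega(k)k^{\rho/2}$, for any $\omega(k)\to\infty$ |
| Countably many operators | $L_i(k)=o(k^{\rho/2})$ | Fails in $\mathbb R^2$ with $L_i(k)\le ck^{\rho/2}$, for any $c>0$ |

The first row holds in a suitable form for all weights, and its numbers two and three are exact. We construct three proximal operators, and four projections, for which that form fails with every admissible sequence of weights. The same example answers the weak convergence question for unrestricted products in the negative.

The proof for small families adapts ideas from [10,11]. Slow motion along a curve in infinitely many dimensions, and the passage from convex functions to epigraphs, are familiar from [13,16,17]. The new ingredient is a path with edges of three labels that escapes weakly to zero, although no edge points away from any point carrying its own label.

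Section 2 collects notation and known facts. Section 3 contains the convergence theorems and the counterexamples. Section 4 applies them to inertial forward–backward methods and unrestricted products, and Section 5 concludes.

## 2. Preliminaries

We use the following notation:

- $\mathcal H$ is a real Hilbert space, and $\rightharpoonup$ denotes weak convergence;
- $P_C$ is the metric projection onto a closed convex set $C$;
- $\alpha(J)=\sum_{k\in J}\alpha_k$ is the *mass* of a set $J$ of steps;
- $\tau_i(k)=\min\{l\ge k:i_l=i\}$, $L_i(k)=\tau_i(k)-k+1$ and $a_i(k)=\alpha([k,\tau_i(k)])$.

An operator is $\lambda$-*averaged*, $0<\lambda<1$, if it equals $(1-\lambda)I+\lambda S$ with $S$ nonexpansive. It is *firmly nonexpansive* if this holds with $\lambda=1/2$. Projections and proximal operators are firmly nonexpansive.

**Lemma 1** ([18]). *Let $T$ be $\lambda$-averaged and $\nu=(1-\lambda)/\lambda$.*

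(i) *If $Tz=z$, then $\|Tx-z\|^2\le\|x-z\|^2-\nu\|x-Tx\|^2$.*

(ii) *If $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $Ty=y$.*

(iii) *If finitely many averaged operators have a common fixed point, then the fixed points of their product are their common fixed points.*

**Lemma 2** (Minty; see [18]). *Let $G\subset\mathcal H\times\mathcal H$ be monotone, that is, $\langle x-x',v-v'\rangle\ge0$ for all $(x,v),(x',v')\in G$. Then there is a firmly nonexpansive $T:\mathcal H\to\mathcal H$ with $T(x+v)=x$ for all $(x,v)\in G$.*

## 3. Main Results

Throughout this section we assume the following:

- $\{T_i:\mathcal H\to\mathcal H\}$ is a finite or countable family of $\lambda$-averaged operators, with one constant $\lambda$;
- $\Gamma=\bigcap_iFix(T_i)\ne\emptyset$;
- $g:\mathcal H\to\mathcal H$ is a contraction with constant $\eta\in(0,1)$, and $a^*$ is the unique point with $a^*=P_\Gamma g(a^*)$.

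> **Algorithm 1: Viscosity approximation with a control.**
>
> **Initialization:** Take $x_1\in\mathcal H$, weights $\{\alpha_k\}\subset(0,1)$ and a control $\{i_k\}$.
>
> **Iterative step:** Compute $x_{k+1}=\alpha_kg(x_k)+(1-\alpha_k)T_{i_k}x_k$.

We consider two conditions:

- **(C1)** $\sum_k\alpha_k=\infty$;
- **(C2)** every index $i$ is used infinitely often, and $a_i(k)\to0$ as $k\to\infty$.

Condition (C2) implies $\alpha_k\to0$. For $\alpha_k=(k+1)^{-\rho}$, it is equivalent to $L_i(k)=o(k^\rho)$ for each $i$.

### 3.1. Convergence

In this subsection we translate the space so that $a^*=0$. Put

$$r_k=\|x_k-T_{i_k}x_k\|,\qquad D_k(z)=\|x_k-z\|^2-\|T_{i_k}x_k-z\|^2,\qquad\psi(x)=\max\{\langle g(0),x\rangle,0\}.$$

The function $\psi$ is weakly continuous and vanishes on $\Gamma$. Under (C1), divide $\mathbb N$ into consecutive intervals $I_n$ with $1\le\alpha(I_n)<2$.

**Lemma 3.** *Assume (C1) and (C2).*

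(i) *The sequence $\{x_k\}$ is bounded, and $\|x_{k+1}-T_{i_k}x_k\|\le M\alpha_k$ for some $M$.*

(ii) *For each $z\in\Gamma$ there is $C_z>0$ such that, for every step $k$ and every finite interval $J$,*

$$\big|\|x_k-z\|^2-\|x_{k+1}-z\|^2-D_k(z)\big|\le C_z\alpha_k,\qquad\nu\sum_{k\in J}r_k^2\le\sum_{k\in J}D_k(z)\le C_z(1+\alpha(J)).$$

(iii) *If $\sum_{k\in I_n}\alpha_k\psi(x_k)\to0$, then $x_k\to a^*$.*

(iv) *If $\{x_k\}$ converges weakly, then $x_k\to a^*$.*

**Proof.** The inequality $\|x_{k+1}\|\le(1-(1-\eta)\alpha_k)\|x_k\|+\alpha_k\|g(0)\|$ gives boundedness, and hence (i). The first estimate in (ii) follows from (i). The second follows by summation and Lemma 1(i).

For (iii), write $x_{k+1}=v+\alpha_kg(0)$, where $\|v\|\le(1-(1-\eta)\alpha_k)\|x_k\|$. Then

$$\|x_{k+1}\|^2\le(1-(1-\eta)\alpha_k)\|x_k\|^2+2\alpha_k\psi(x_{k+1}).$$

By (i), (ii) and the Cauchy–Schwarz inequality, $\sum_{I_n}\alpha_k\|x_{k+1}-x_k\|\to0$. Hence $\sum_{I_n}\alpha_k\psi(x_{k+1})\to0$. Across $I_n$, the value $\|x_k\|^2$ is therefore multiplied by at most $e^{-(1-\eta)}$, up to an additive $o(1)$. Inside $I_n$, it exceeds its initial value by at most $o(1)$. This proves (iii).

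For (iv), let $x_k\rightharpoonup y$ and fix $i$. By (C2), the number of uses of $i$ in $I_n$ tends to infinity. By (ii), $r_k\to0$ along some sequence of these uses, so $T_iy=y$. Thus $y\in\Gamma$, and (iii) applies. □

For a finite family, call intervals $J_n$ tending to infinity *quiet* if each contains a use of every index, $\alpha(J_n)\to0$, and $\sum_{k\in J_n}D_k(0)\to0$. Along quiet intervals, $r_k$, $\|x_{k+1}-x_k\|$ and the oscillation of $\|x_k\|^2$ tend to zero uniformly. We use two consequences, for steps $k_n\le l_n$ in $J_n$ with $x_{k_n}\rightharpoonup y$ and $x_{l_n}\rightharpoonup y'$:

- **(Q1)** if $i_{k_n}=i$ for all $n$, then $T_iy=y$;
- **(Q2)** if all operators used in $[k_n,l_n)$ fix $y$, then $\langle y'-y,y\rangle\ge0$.

The first is Lemma 1(ii). For the second, square $\|x_{l_n}-y\|\le\|x_{k_n}-y\|+M\alpha(J_n)$ and use $\|x_{l_n}\|^2-\|x_{k_n}\|^2\to0$.

**Theorem 4.** *Let $\mathcal H\ne\{0\}$. If given weights and a given control yield $x_k\to a^*$ for all families of projections and all $g$ and $x_1$, then (C1) and (C2) hold. Conversely, (C1) and (C2) imply $x_k\to a^*$ for a family of $m<\infty$ operators in each of the following cases:*

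(a) *$\dim\mathcal H<\infty$;*

(b) *$m\le2$;*

(c) *$m\le3$ and the operators are metric projections.*

**Proof.** *Necessity.* Let $x_1=u\ne0$. Taking all $T_i=I$ and $g\equiv0$ gives (C1). Next take $T_i=0$, all other operators equal to $I$, and $g\equiv u$. Then $x_k=\sigma_ku$, where $\sigma_k\to0$ and $\sigma_{k+1}\ge\alpha_k$. Moreover,

$$1-\sigma_l=(1-\sigma_k)\prod_{k\le j<l}(1-\alpha_j)\qquad(k\le l\le\tau_i(k)).$$

Hence $\tau_i(k)<\infty$ and $a_i(k)\to0$.

*Sufficiency.* Suppose that the hypothesis of Lemma 3(iii) fails. Then, for some $\varepsilon>0$ and infinitely many $n$, the set $\{k\in I_n:\psi(x_k)\ge\varepsilon\}$ has mass at least $\varepsilon$. The masses of the intervals $[k,\max_i\tau_i(k)]$ tend to zero. A greedy choice therefore gives disjoint intervals of this form that start in that set, lie in $I_n\cup I_{n+1}$, and whose number tends to infinity.

Let $z_1=0,z_2,\dots$ be dense in $\Gamma_0=\Gamma\cap\overline{\operatorname{span}}\{x_k\}$. The sum of $\sum_s2^{-s}D_k(z_s)/C_{z_s}$ over $k\in I_n\cup I_{n+1}$ is at most $5$. We can thus select one of the intervals, $J_n$, so that $\sum_{J_n}D_k(z_s)\to0$ for every $s$. These intervals are quiet. By Lemma 3(ii) and density,

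$$\text{the oscillation of }\langle x_k,z\rangle\text{ over }J_n\text{ tends to }0\text{ for every }z\in\Gamma_0.\tag{4}$$

We pass to subsequences freely. Let $k_n=\min J_n$ and $x_{k_n}\rightharpoonup y$. Since $\psi(y)\ge\varepsilon$, we have $y\notin\Gamma$. Let $l_n\in J_n$ be the first step whose operator does not fix $y$, and let $x_{l_n}\rightharpoonup y'$. By (Q1), $y'\ne y$.

In case (a), $\|x_{l_n}-y\|\le\|x_{k_n}-y\|+M\alpha(J_n)\to0$, which is a contradiction.

In case (b), $y'\ne y$ gives $l_n>k_n$ for large $n$. The steps $l_n-1$ and $l_n$ use different operators, so $y'\in\Gamma$ by (Q1).

In case (c), a run of one projection inside $J_n$ moves the iterate by $o(1)$. Indeed, if the run uses $P$ from step $k$, then it stays within $M\alpha(J_n)$ of the fixed point $Px_k$. Since $y'\ne y$, the interval $[k_n,l_n)$ contains at least two runs. The last two runs and the step $l_n$ use three different projections, and the last run moves by $o(1)$. Again (Q1) gives $y'\in\Gamma$.

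In cases (b) and (c) we have $y'\in\Gamma_0$, so (4) gives $\langle y,y'\rangle=\|y'\|^2$. By (Q2), $\langle y,y'\rangle\ge\|y\|^2$. Therefore $\|y-y'\|^2\le0$, which is a contradiction. □

**Theorem 5.** *For any finite or countable family, suppose that (C1) holds, every index is used infinitely often, and $L_i(k)a_i(k)\to0$ for each $i$. Then $x_k\to a^*$. For $\alpha_k=(k+1)^{-\rho}$, $0<\rho\le1$, it suffices that $L_i(k)=o(k^{\rho/2})$ for each $i$.*

**Proof.** Condition (C2) holds. Fix $i$, and divide $\mathbb N$ into the intervals $G$ that end at consecutive uses of $i$. Comparing $x_k$ with the iterate at the end of $G$, we get for $k\in G$

$$\|x_k-T_ix_k\|\le2\sum_{l\in G}(r_l+M\alpha_l)\le2\Big(|G|\sum_{l\in G}r_l^2\Big)^{1/2}+2M\alpha(G).$$

For large $n$, the intervals $G$ that meet $I_n$ have total mass at most $3$. Summing over them gives

$$\sum_{k\in I_n}\alpha_k\|x_k-T_ix_k\|\le2\Big(\sum_G|G|\alpha(G)^2\Big)^{1/2}\Big(\sum_G\sum_{l\in G}r_l^2\Big)^{1/2}+2M\sum_G\alpha(G)^2\to0.$$

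For each $\varepsilon>0$ there is $N$ such that $\psi(x_k)\le\varepsilon+N\sum_{i\le N}\|x_k-T_ix_k\|$ for all $k$. Otherwise, Lemma 1(ii) would give a weak cluster point in $\Gamma$ at which $\psi\ge\varepsilon$. Lemma 3(iii) completes the proof. □

**Theorem 6.** *Let the family be finite and let $\alpha_k=(k+1)^{-\rho}$, $0<\rho\le1$. If $L_i(k)=O(k^{\rho/2})$ for each $i$, then $x_k\to a^*$.*

**Proof.** *Step 1.* Let $J_n=[k_n,l_n]$ be quiet, with $\sum_{J_n}\|x_{k+1}-x_k\|$ bounded, $l_n-k_n\to\infty$, $x_{k_n}\rightharpoonup y$ and $x_{l_n}\rightharpoonup y'$. We claim that

$$\|y'\|\ge\|y\|,\quad\text{with equality only if }y\in\Gamma.\tag{5}$$

Parametrize the polygon through $x_{k_n},\dots,x_{l_n}$ over $[0,1]$. Give the vertex $x_k$ a parameter proportional to the length up to $x_k$ plus $(k-k_n)/(l_n-k_n)$. These curves are uniformly Lipschitz, and their meshes tend to zero. A subsequence converges weakly, at every parameter, to a Lipschitz curve $w$ from $y$ to $y'$.

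Fix $t<1$. By (Q1) and finiteness of the family, $t$ has a neighborhood in which, for large $n$, only operators that fix $w(t)$ are used. For $t'>t$ close to $t$, (Q2) gives

$$\|w(t')\|^2\ge\|w(t)\|^2+\|w(t')-w(t)\|^2.$$

Since $w$ is continuous, $\|w\|$ is nondecreasing. If $\|y'\|=\|y\|$, then $w$ is constant. Every operator is used in $J_n$, so (Q1) then gives $y\in\Gamma$. This proves (5).

*Step 2.* Let $K_n=\min I_n$. Since $\alpha_k\ge1/(k+1)$, we have $\max I_n=O(K_n)$. Choose integers $N_n\to\infty$, with $N_n=O(K_n^{\rho/2})$, such that $[k,k+N_n]$ uses every index whenever $k\in I_n$. Then $N_n^2\alpha_{K_n}=O(1)$ and $N_n\alpha_{K_n}\to0$.

Draw $k\in I_n$ with probability $\alpha_k/\alpha(I_n)$, and put $\Lambda_k=N_n\sum_{l=k}^{k+N_n}D_l(0)$. By Lemma 3(ii), the expectation of $\Lambda_k$ is bounded in $n$. The weights decrease, so the laws of $k$ and $k+N_n$ differ in $\ell^1$ by at most $2N_n\alpha_{K_n}\to0$.

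Let $X$ be a closed ball in $\overline{\operatorname{span}}\{x_k\}$ that contains all iterates. With the weak topology, $X$ is compact and metrizable. The laws of $(x_k,x_{k+N_n},\Lambda_k)$ on $X\times X\times[0,\infty)$ are tight. Let $\mu$ be a subsequential limit. Its first two marginals coincide.

Each point $(y,y',\Lambda)$ in the support of $\mu$ is a limit of triples $(x_{k_n},x_{k_n+N_n},\Lambda_{k_n})$ along a subsequence. The corresponding intervals are quiet. Their path lengths are at most $(2\Lambda_{k_n}/\nu)^{1/2}+o(1)$, so (5) applies. Equality of the marginals forces $\|y'\|=\|y\|$, and hence $y\in\Gamma$, almost surely. Thus $\int\psi(y)\,d\mu=0$ for every subsequential limit $\mu$, and Lemma 3(iii) applies. □

### 3.2. An Escaping Path and Loops

Given points $P_0,\dots,P_N$ and $Q_1,\dots,Q_N$ and vectors $A,B$, the associated *zigzag* is the polygonal path with labeled edges

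$$P_{l-1}\xrightarrow{\ 1\ }P_{l-1}+A/N\xrightarrow{\ 2\ }Q_l+B/N\xrightarrow{\ 3\ }P_l,\qquad l=1,\dots,N.$$

We call $A/N$ and $B/N$ its *offsets*.

**Lemma 7.** *A separable Hilbert space contains a path $w_0=0,w_1=u,w_2,\dots$, with nonzero edges labeled $3,1,2,3,1,2,\dots$, that has the following properties.*

(i) *$\langle w_e-w_{e-1},y\rangle\ge0$ whenever $y$ lies on any edge with the same label as $[w_{e-1},w_e]$.*

(ii) *All vertices have norm less than $1$, and a subsequence $W_1=u,W_2,\dots$ of the vertices satisfies $\|W_j\|\to1$ and $W_j\rightharpoonup0$.*

**Proof.** Let $\gamma(t)\in L^2(\mathbb R)$ be the normalized function $s\mapsto e^{-2(s-t)^2}$. Then $\langle\gamma(s),\gamma(t)\rangle=e^{-(s-t)^2}$. Put

$$t_j=\sum_{l\le j}\frac1l,\qquad\Delta_j=\frac1{j+1},\qquad W_j=\exp\Big(-3\sum_{l\ge j}\Delta_l^2\Big)\gamma(t_j),\qquad\beta_j=1-e^{-\Delta_j^2}<\frac12.$$

The norms $\|W_j\|$ increase to $1$, we have $W_j\rightharpoonup0$, and all $\langle W_j,W_l\rangle$ are positive. The vector

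$$Z_j=(1-\beta_j)W_{j+1}-W_j=\|W_j\|\big(e^{2\Delta_j^2}\gamma(t_{j+1})-\gamma(t_j)\big)$$

satisfies $\|Z_j\|\le2$ and

$$\langle Z_j,W_l\rangle>0\quad\text{for all }l\ge j.\tag{6}$$

Let $\Sigma_j=\{sW_j+s'W_{j+1}:s,s'\ge0,\ 1/2\le s+s'\le1\}$. By compactness there is $\mu_j>0$ such that, for all $y\in\Sigma_j$ and $l\le j$,

$$\langle Z_l,y\rangle\ge\mu_j,\qquad\beta_j\langle W_{j+1},y\rangle\ge\mu_j.$$

Adjoin orthonormal vectors $\xi_{j,l},\zeta_{j,l}$ $(1\le j\le l)$ that are orthogonal to $L^2(\mathbb R)$. Define recursively

$$A_j=\sum_{l\ge j}2^{-l}\xi_{j,l}-2^{j+1}\sum_{l<j}N_l\zeta_{l,j},\qquad B_j=\sum_{l\ge j}2^{-l}\zeta_{j,l}+2^{j+1}\sum_{l<j}N_l\xi_{l,j},$$

and then choose an integer $N_j$ with $\mu_jN_j\ge\max\{\|A_j\|^2,\|B_j\|^2,2N_1,\dots,2N_{j-1}\}$. We have $\langle A_j,B_j\rangle=0$, and for $l<j$,

$$\langle A_j,A_l\rangle=\langle B_j,B_l\rangle=0,\qquad\langle B_j,A_l\rangle=-\langle A_j,B_l\rangle=2N_l.\tag{7}$$

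The path starts with the edge $[0,W_1]$, labeled $3$. Its $j$th *block* is the zigzag from $W_j$ to $W_{j+1}$ with data $A_j,B_j,N_j$ and

$$P_l=W_j+\frac l{N_j}(W_{j+1}-W_j),\qquad Q_l=P_l-\frac{\beta_j}{N_j}W_{j+1}.$$

These points lie in $\Sigma_j$. After multiplication by $N_j$, the edge vectors with labels $1,2,3$ are

$$A_j,\qquad Z_j+B_j-A_j,\qquad\beta_jW_{j+1}-B_j.$$

It suffices to check (i) when $y$ is an endpoint of an edge. Let $y$ belong to block $l$, and let $y_0\in\Sigma_l$ be its component in $L^2(\mathbb R)$.

*Label 1.* Here $y=y_0$ or $y=y_0+A_l/N_l$, so $\langle A_j,y\rangle\ge0$.

*Label 3.* Here $y=y_0$ or $y=y_0+B_l/N_l$. The inner product is positive for $l\ne j$. For $l=j$, it is at least $\mu_j-\|B_j\|^2/N_j\ge0$. The initial edge causes no difficulty, because $\langle W_1,y\rangle\ge0$ on the whole path and $\langle\beta_jW_{j+1}-B_j,W_1\rangle>0$.

*Label 2.* Here $y=y_0+A_l/N_l$ or $y=y_0+B_l/N_l$. By (7),

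$$\langle Z_j+B_j-A_j,y\rangle\ge\begin{cases}-2+2,&l<j,\\ \mu_j-\|A_j\|^2/N_j,&l=j,\\ \mu_l-2N_j/N_l,&l>j.\end{cases}$$

All three bounds are nonnegative, which proves (i). Applying (i) with $y$ on the edge itself shows that the norm is nondecreasing along the path. This gives (ii). □

We say that a family of $m\ge3$ operators, $m<\infty$, *has loops* if $0\in\Gamma$ and there are a point $u$ with $0<\|u\|<1$, points $p_n\in Fix(T_3)$ and $q_n$, and finite products $U_n,V_n$ of the operators such that:

- $p_n\rightharpoonup u$, $q_n\rightharpoonup0$, $\|p_n\|\to1$ and $\|q_n\|\to1$;
- $\|U_np_n-q_n\|+\|V_nq_n-p_n\|\le\delta_n$, where $\delta_n>0$ and $n\delta_n\to0$;
- every operator is a factor of $S_n=V_nU_n$.

Write $|S_n|$ for the number of factors. A *round* of level $n$ runs through the factors of $S_n$, and then repeats the index $3$ until these repetitions have mass at least $n\delta_n$. *Stage $n$* consists of $\lceil1/\delta_n\rceil$ such rounds.

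**Lemma 8.** *Let the family have loops, let $g\equiv u$, and assume (C1) and $\alpha_k\to0$. Let the control consist of the stages $1,2,\dots$, separated by stretches of at least $m$ steps in cyclic order. Suppose that $|S_n|\alpha_k\le\delta_n$ throughout stage $n$. Then $P_\Gamma u=0$, condition (C2) holds, and $\{x_k\}$ does not converge weakly for any $x_1$.*

**Proof.** For $z\in\Gamma$ we have $\|q_n-z\|\le\|p_n-z\|+\delta_n$. Squaring and passing to the limit gives $\langle u,z\rangle\le0$, so $a^*=P_\Gamma u=0$. A round of level $n$ has mass at most $(n+2)\delta_n\to0$, so (C2) holds.

Two runs with different initial points approach each other, by (C1). We may therefore take $x_1=0$. Then $\|x_k\|\le1$ and $\|x_{k+1}-T_{i_k}x_k\|\le2\alpha_k$.

Consider the excess $\max\{\|x_k-p_n\|-\|u-p_n\|,0\}$, which is at most $2$. Since $\|S_np_n-p_n\|\le\delta_n$, running through $S_n$ increases the excess by at most $3\delta_n$. Since $T_3p_n=p_n$, each subsequent repetition multiplies it by at most $1-\alpha_k$. At the end of stage $n$, the excess is therefore at most

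$$2e^{-n}+\frac{3\delta_n}{e^{n\delta_n}-1}\le2e^{-n}+\frac3n.$$

It follows that

$$\limsup_k\|x_k\|\ge\lim_n(\|p_n\|-\|u-p_n\|)=1-\sqrt{1-\|u\|^2}>0.$$

By Lemma 3(iv), the sequence does not converge weakly. □

### 3.3. Sharpness of the Waiting Times

**Theorem 9.** *Let $\alpha_k=(k+1)^{-\rho}$, $0<\rho\le1$, and let $\omega(k)\to\infty$. There are four firmly nonexpansive operators on $\ell^2$ with a common fixed point, a constant map $g$, and a control satisfying $L_i(k)\le\omega(k)k^{\rho/2}$ for all $i$ and all large $k$, such that $\{x_k\}$ does not converge weakly.*

**Proof.** For each $n$ we shall choose an index $j_n\ge2$ and an integer $N_n'$. Both sequences will be increasing, and they will satisfy

$$\langle W_{j_n},W_{j_l}\rangle\le\frac1{7N_n'}\qquad(l>n).\tag{8}$$

Write $W_{j_n}=w_{E_n}$. Adjoin new orthonormal vectors $h_{n,0},\dots,h_{n,E_n}$, different for different $n$, and put

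$$X_{n,e}=w_e+\sqrt{1-\|w_e\|^2}\,h_{n,e},\qquad p_n=X_{n,1},\qquad q_n=X_{n,E_n}.$$

*Curves.* Let $1\le e\le E_n$, and let $a$ be the unit direction of $[w_{e-1},w_e]$. By Lemma 7, we can write $w_{e-1}=c+R\sin\phi_0\,a$ and $w_e=c+R\sin\phi_1\,a$, where $c\perp a$, $R^2=1-\|c\|^2$ and $0\le\phi_0<\phi_1<\pi/2$. With $\phi(t)=(1-t)\phi_0+t\phi_1$, define for $0\le t\le1$

$$x(t)=c+R\sin\phi(t)\,a+R\cos\phi(t)\Big(\cos\frac{\pi t}2\,h_{n,e-1}+\sin\frac{\pi t}2\,h_{n,e}\Big).$$

This curve joins $X_{n,e-1}$ to $X_{n,e}$ on the unit sphere. Give it the label of its edge. The identity

$$\langle x(t),x(t')\rangle=\|c\|^2+R^2\Big[\cos(\phi(t)-\phi(t'))-\cos\phi(t)\cos\phi(t')\Big(1-\cos\frac{\pi(t-t')}2\Big)\Big]$$

shows that

$$\langle\dot x(t),x(t')\rangle+\langle\dot x(t'),x(t)\rangle\ge0,\qquad\langle\dot x(t),x(1)\rangle\ge0.\tag{9}$$

Two different curves with the same label share no vector $h_{n,e}$. Hence Lemma 7(i) gives

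$$\langle\dot x(t),y\rangle\ge0\quad\text{for every }y\text{ on another curve with the same label.}\tag{10}$$

For $i=1,2,3$, let $G_i$ consist of $(0,0)$ and the pairs $(x(t),-\dot x(t)/N_n')$ on all curves with label $i$, where $n$ is the level of the curve. Add the pairs $(p_n,0)$ to $G_3$. Since $\langle\dot x(t),x(t)\rangle=0$, relations (9) and (10) show that these sets are monotone.

Close level $n$ by the curve $x(t)=\cos\frac{\pi t}2\,q_n+\sin\frac{\pi t}2\,h_{n,0}$, labeled $4$. With $s_n=1/N_n'$, let $G_4$ consist of $(0,0)$ and all pairs $(x(t),-s_n\dot x(t)+s_n^2x(t))$ on these curves. Monotonicity within one level, and against $(0,0)$, is immediate. For points $x,y$ of levels $n<l$, relation (8) bounds the relevant inner product from below:

$$s_n\langle\dot x,y\rangle+s_l\langle\dot y,x\rangle+(s_n^2+s_l^2)(1-\langle x,y\rangle)\ge-\frac\pi7s_n^2+\frac67s_n^2>0.$$

*Operators.* Lemma 2 gives firmly nonexpansive $T_1,\dots,T_4$ that fix $0$, with $T_3p_n=p_n$. On a curve of level $n$ and label $i$, Taylor's formula and nonexpansiveness give $\|T_ix(t-s_n)-x(t)\|\le Cs_n^2$. Here $C$ depends only on the curve. Thus $T_i^{N_n'}$ maps $x(0)$ to within $Cs_n$ of $x(1)$.

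Following the curves around the closed circuit, we obtain products $U_n,V_n$ with $|S_n|\le C_nN_n'$ and error at most $\delta_n=C_n/N_n'$. The constant $C_n$ depends only on $j_n$.

*Schedule.* Require $\delta_n\le n^{-2}$, and start stage $n$ at $k_n=\lceil(N_n')^{2/\rho}\rceil$. Then $|S_n|\alpha_k\le\delta_n$ for $k\ge k_n$. The stage has mass at most $2(n+2)$, so $k+1$ grows during it by a factor of at most $e^{2(n+2)}$. Throughout the stage we therefore have $\alpha_k\ge c_n(N_n')^{-2}$, with $c_n>0$ independent of $N_n'$. Each round has mass at most $(n+2)\delta_n$, and so it has at most $C_n'k_n^{\rho/2}$ steps, with $C_n'$ independent of $N_n'$.

The parameters can now be chosen recursively. First choose $j_n$ to satisfy (8) with respect to the earlier levels. Then take $N_n'$ so large that $\delta_n\le n^{-2}$, stage $n$ starts at least four steps after the end of stage $n-1$, and

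$$2C_n'k_n^{\rho/2}+8\le\omega(k)k^{\rho/2}\qquad\text{for all }k\ge k_n-4.$$

The end of a stage depends only on the weights and on parameters already chosen. The resulting control has the required waiting times, and Lemma 8 applies. □

For infinite families, the little-$o$ in Theorem 5 cannot be removed.

**Proposition 10.** *Let $\alpha_k=(k+1)^{-\rho}$, $0<\rho\le1$, and let $c>0$. Algorithm 1 can fail to converge to $a^*$ for a countable family of projections onto lines in $\mathbb R^2$, with a control such that, for each $i$, $L_i(k)\le ck^{\rho/2}$ for all large $k$.*

**Proof.** Use the lines through $0$ with dyadic angles $\vartheta\in[0,1]$. Take $g\equiv(1,0)$ and $x_1=0$, so that $a^*=0$. Let the angle $\vartheta_k$ sweep repeatedly from $0$ to $1$ and back. A sweep starting at step $k$ uses the mesh $2^{-d}$, where $d\ge0$ is maximal with $2^d\le\max\{1,ck^{\rho/2}/5\}$.

The bound on the waiting times follows, and $(\vartheta_{k+1}-\vartheta_k)^2\le C\alpha_k$ for some $C$. The numbers $\sigma_k=\langle x_k,(\cos\vartheta_k,\sin\vartheta_k)\rangle$ are nonnegative and satisfy

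$$\sigma_{k+1}=\alpha_k\cos\vartheta_{k+1}+(1-\alpha_k)\cos(\vartheta_{k+1}-\vartheta_k)\sigma_k\ge\frac{\alpha_k}2+(1-(1+C)\alpha_k)\sigma_k.$$

Hence $\liminf_k\sigma_k\ge1/(2+2C)>0$. □

### 3.4. Three Proximal Operators and Four Convex Sets

We now close the loops without a fourth label, using only proximal operators. An *arc* is a curve

$$x(\phi)=c+R(\sin\phi\,a+\cos\phi\,b),\qquad0\le\phi_0\le\phi\le\phi_1\le\pi/2,$$

where $a,b$ are orthonormal, $R>0$ and $\phi_0<\phi_1$. Its *wedge* is the convex set $\{y:\langle y-c,a\rangle\ge0\ge\langle y-c,b\rangle\}$.

**Lemma 11.** *Consider a sequence of arcs labeled $1,2,3$. Suppose that the wedge of each arc contains $0$ and all later arcs with the same label. Given numbers $\varepsilon_r>0$, there are differentiable convex functions $f_1,f_2,f_3\ge0$, vanishing at $0$, such that the operators $T_i=\operatorname{prox}_{f_i}$ have the following properties.*

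(i) *If the $r$th arc has label $i$, then a positive power of $T_i$ maps its initial point to within $\varepsilon_r$ of its final point.*

(ii) *$T_ip=p$ if, for every arc with label $i$, the point $p$ lies in the wedge or is the final point of that arc.*

**Proof.** Divide an arc by equally spaced angles $\varphi_0<\dots<\varphi_K$. For $1\le l<K$, consider the half-space

$$H=\{y:\langle y-c,\cos\varphi_l\,a-\sin\varphi_l\,b\rangle\ge0\}.$$

It contains the wedge and all points $x(\phi)$ with $\phi\ge\varphi_l$. The projection of $x(\varphi_{l-1})$ onto $H$ is the midpoint of $x(\varphi_{l-1})$ and $x(\varphi_{l+1})$. Record the segment from $x(\varphi_{l-1})$ to this midpoint. The gaps between consecutive segments, together with the gap to the final point of the arc, have total length $O(R/K)$. Choose $K$ so that this total is less than $\varepsilon_r/2$.

List all segments in order as $[y_s,y_s']$, with half-spaces $H_s$ and the labels of their arcs. Each segment lies in the convex hull of its arc. Hence $H_s$ contains $0$ and every later segment with the same label. Define

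$$f_i=\frac12\sum_{s\text{ with label }i}\mu_s\operatorname{dist}(\cdot,H_s)^2,\qquad0<\mu_1\le\tfrac12,\quad0<\mu_{s+1}\le\mu_s/2.$$

Then $\nabla f_i=\sum\mu_s(I-P_{H_s})$, and (ii) holds.

Let segment $s$ have label $i$, and put $z_l=y_s'+(1+\mu_s)^{-l}(y_s-y_s')$. At $z_l$, the earlier terms of $\nabla f_i$ vanish, and the later terms have total norm at most $2\mu_{s+1}\|z_l\|$. Therefore $\|z_l+\nabla f_i(z_l)-z_{l-1}\|\le2\mu_{s+1}\|z_l\|$. Nonexpansiveness gives

$$\|T_i^Ny_s-y_s'\|\le(1+\mu_s)^{-N}\|y_s-y_s'\|+2N\mu_{s+1}\max\{\|y_s\|,\|y_s'\|\}.$$

Given $\mu_s$, choose $N$ and then $\mu_{s+1}$ to make this less than $\varepsilon_r/(2K)$. Errors add under nonexpansive maps, so (i) follows. □

**Proposition 12.** *There are differentiable convex functions $f_1,f_2,f_3:\ell^2\to[0,\infty)$, vanishing at $0$, whose proximal operators have loops with $\delta_n=C2^{-n}$. In addition, there are products $U_n'$ with $\|U_n'p_n-q_{n+1}\|\le C2^{-n}$.*

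**Proof.** We use the notation from the proof of Lemma 7. Put $\epsilon_n=2^{-n}$. Choose $2\le j_1<j_2<\cdots$ so that $q_n=W_{j_n}$ satisfies

$$1-\|q_n\|^2\le\epsilon_n^2,\qquad\langle q_n,W_j\rangle\le\epsilon_n^2\quad(j\ge j_{n+1}).\tag{11}$$

*Step 1: a list of edges.* Adjoin new orthonormal vectors $h_n$, and put

$$A_n'=-\sum_{j<j_{n+1}}2^{j+1}N_j\zeta_{j,j},\qquad B_n'=\sum_{j<j_{n+1}}2^{j+1}N_j\xi_{j,j}.$$

For every $j$,

$$\langle A_n',A_j\rangle=\langle B_n',B_j\rangle=0,\qquad\langle B_n',A_j\rangle=-\langle A_n',B_j\rangle=\begin{cases}2N_j,&j<j_{n+1},\\0,&j\ge j_{n+1}.\end{cases}\tag{12}$$

The $n$th *return* is the zigzag from $q_n$ to $\|q_n\|h_n$ with data $A_n',B_n',N_n'$ and

$$P_l=Q_l=Y_l=\cos\frac{\pi l}{2N_n'}\,q_n+\sin\frac{\pi l}{2N_n'}\,\|q_n\|h_n.$$

The $n$th *advance* is the part of the path of Lemma 7 from $u$ to $q_{n+1}$. Their total length has a bound $\ell_n$ that does not depend on $N_n'$. Choose $N_n'\ge\epsilon_n^{-2}$ so large that the offsets of the $n$th return have norm at most $\epsilon_l^2/\ell_l$ for every $l\le n$.

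List the edges in the order return 1, advance 1, return 2, advance 2, and so on. Repeated edges count as different entries. For an entry $e$ with edge vector $d_e$, define its *deficit*

$$\kappa_e=\sup\{-\langle d_e,y\rangle:\ y=0,\text{ or }y\text{ lies on }e\text{ or on a later entry with the same label}\}\ge0.$$

*Step 2: the deficits of return $n$ and advance $n$ have sum at most $4\epsilon_n^2$.* It suffices to consider endpoints $y$ of edges. If $y$ belongs to a return, remove its offset. This changes the sum by at most $\ell_n\cdot\epsilon_n^2/\ell_n=\epsilon_n^2$. After this change, we check the entries as follows.

An edge of advance $n$ has a nonnegative inner product with every relevant point. For points of advances, this is Lemma 7(i). For the points $Y_l$ of a later return $n'$, it follows from (6) and the positivity of all $\langle W_j,W_l\rangle$, because the edge lies in a block $j<j_{n+1}\le j_{n'}$.

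An edge of return $n$ with label $1$ or $3$ is orthogonal to every relevant point, by (12).

An edge of return $n$ with label $2$ has vector

$$d=Y_l-Y_{l-1}+(B_n'-A_n')/N,\qquad N=N_n',\qquad\|Y_l-Y_{l-1}\|\le\frac\pi{2N}.$$

There are three kinds of points $y$.

- If $y$ is an endpoint with label $2$ in a block $j<j_{n+1}$, then (12) gives $\langle d,y\rangle\ge-\pi/(2N)+2/N\ge0$.
- If $y$ is in a block $j\ge j_{n+1}$ or in a later return, then (11) and (12) give $\langle d,y\rangle\ge-\pi\epsilon_n^2/(2N)$.
- If $y=Y_{l'}$ belongs to the same return and $l'\ge l-1$, then $\langle d,y\rangle\ge-\frac12\|Y_l-Y_{l-1}\|^2\ge-\pi^2/(8N^2)$.

There are $N$ such edges. The total is at most $\epsilon_n^2+\pi\epsilon_n^2/2+\pi^2/(8N)\le4\epsilon_n^2$.

*Step 3: replacing edges by arcs.* For each entry $e=[w,w']$, adjoin a new unit vector $b_e$, orthogonal to everything else. Put

$$\lambda_e^2=\|w'\|^2-\|w\|^2+2\kappa_e\ge\|d_e\|^2>0,\qquad\lambda_e>0.$$

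Let $v_e=\sum\lambda_{e'}b_{e'}$, where $e'$ ranges over the later entries of the same return or the same advance. Take the arc with

$$a=d_e/\|d_e\|,\qquad b=b_e,\qquad R=\langle w',a\rangle+\kappa_e/\|d_e\|,\qquad c=w'-Ra+v_e,$$

and with $R\sin\phi_0=R-\|d_e\|\ge0$ and $\phi_1=\pi/2$. Since $R^2-(R-\|d_e\|)^2=\lambda_e^2$, this arc runs from $w+\lambda_eb_e+v_e$ to $w'+v_e$. Deleting the $b$-coordinates maps it onto the edge $e$. Its wedge is

$$\{y:\langle d_e,y\rangle\ge-\kappa_e,\ \langle b_e,y\rangle\le0\}.\tag{13}$$

This wedge contains $0$ and the arcs of all later entries with the same label.

The arcs of one return, or of one advance, join continuously. By Step 2, the arcs of return $n$ start within $3\epsilon_n$ of $q_n$ and end at $\|q_n\|h_n$. The arcs of advance $n$ start at $u+\bar v_n$, where $\bar v_n=\sum\lambda_eb_e$ is summed over that advance, and end at $q_{n+1}$. One of their endpoints is within $3\epsilon_n$ of $q_n$, by (11). Also,

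$$p_n:=u+\|\bar v_n\|h_n\quad\text{satisfies}\quad\|p_n\|^2=1+O(\epsilon_n^2),\qquad p_n\rightharpoonup u.$$

*Step 4: joining each return to the next advance.* Between them, insert two arcs.

The first has label $3$ and runs from $\|p_n\|h_n$ to $p_n$, with $c=0$, $a=u/\|u\|$ and $b=h_n$. Its wedge is $\{y:\langle y,u\rangle\ge0\ge\langle y,h_n\rangle\}$.

The second has label $1$ and runs from $p_n$ to $u+\bar v_n$, with $c=u$, $a=\bar v_n/\|\bar v_n\|$ and $b=h_n$. Its wedge is $\{y:\langle y,\bar v_n\rangle\ge0\ge\langle y,h_n\rangle\}$.

All our arcs have nonnegative inner products with $u$ and with every $b_e$. No arc after these two has an $h_n$-component. Thus each new wedge contains $0$ and all later arcs with its label. Moreover, every entry $e$ with label $1$ or $3$ satisfies $\langle d_e,u\rangle\ge0$ and $\langle d_e,h_n\rangle=0$. Hence the earlier wedges (13) with these labels contain the new arcs. For the same reasons, $p_n$ lies in every wedge with label $3$, except that of the arc which ends at $p_n$.

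Apply Lemma 11, with errors whose sum over the $n$th return, connecting arcs and advance is at most $\epsilon_n$. Then $T_3p_n=p_n$. The return and the first connecting arc give $V_n$; the gap between them is $O(\epsilon_n^2)$. The second connecting arc and the advance up to $q_n$ give $U_n$. Continuing to $q_{n+1}$ gives $U_n'$. All errors are $O(\epsilon_n)$, and every return uses all three labels. The space is separable and infinite-dimensional, so it can be identified with $\ell^2$. □

**Theorem 13.** *There are three proximal operators of differentiable convex functions on $\ell^2$, and there are four metric projections on $\ell^2$, such that each of the two families has a common fixed point and the following property. For one constant map $g$ and every sequence of weights with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, some control satisfies (C2), but $\{x_k\}$ does not converge weakly for any $x_1$.*

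**Proof.** Take the functions of Proposition 12. Each $\sqrt{2f_i}$ is continuous and convex, being the $\ell^2$-norm of a sequence of nonnegative convex functions. In $\ell^2\times\mathbb R$, define

$$C_i=\{(x,t):t\ge\sqrt{2f_i(x)}\}\quad(i=1,2,3),\qquad C_4=\ell^2\times\{0\}.$$

These closed convex sets contain the origin. Projecting $(x,0)$ onto $C_i$ amounts to minimizing $\|y-x\|^2+2f_i(y)$ over $y$. Hence

$$P_{C_4}P_{C_i}(x,0)=(\operatorname{prox}_{f_i}x,0).\tag{14}$$

Since $f_3(p_n)=0$, we also have $(p_n,0)\in C_3$. Thus both families have loops.

Given the weights, start stage $n$ so late that $|S_n|\alpha_k\le\delta_n$ from then on, and use cyclic order between the stages. Lemma 8 completes the proof. □

## 4. Applications

### 4.1. Inertial Forward–Backward Methods

Let $\phi_1^i$ be convex with an $L^i$-Lipschitz gradient, let $\phi_2^i$ be proper, convex and lower semicontinuous, and let $0<c_i\le1/L^i$. The operators (1) are then $2/3$-averaged, and their fixed points are the minimizers of $\phi_1^i+\phi_2^i$ [18]. Assume that the models have a common minimizer. With an inertial term controlled as in [1], consider

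$$w_k=x_k+\theta_k(x_k-x_{k-1}),\qquad x_{k+1}=\alpha_kg(w_k)+(1-\alpha_k)T_{i_k}w_k,\qquad|\theta_k|\|x_k-x_{k-1}\|=o(\alpha_k).\tag{15}$$

**Corollary 14.** *Under the sufficient conditions of Theorem 4, 5 or 6, the sequence (15) converges strongly to the common minimizer $a^*$. Conditions (C1) and (C2) alone do not ensure even weak convergence for three models on $\ell^2$.*

**Proof.** The distance $d_k$ between (15) and the sequence of Algorithm 1 satisfies

$$d_{k+1}\le(1-(1-\eta)\alpha_k)d_k+o(\alpha_k).$$

Hence $d_k\to0$ by (C1). For the negative statement, take $\phi_1^i=0$, $\phi_2^i=f_i$ and $c_i=1$ in Theorem 13. □

### 4.2. Unrestricted Products and Condition (Z)

**Corollary 15.** *For each of the two families in Theorem 13, the following hold.*

(i) *Some sequence $x_{k+1}=T_{i_k}x_k$, in which every operator is used infinitely often, does not converge weakly.*

(ii) *Some sequence of finite products $S_n$, each containing every operator and satisfying $Fix(S_n)=\Gamma$, violates condition (Z).*

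**Proof.** By (14), it suffices to treat the proximal operators. Start at $q_N$ and apply $V_N,U_N',V_{N+1},U_{N+1}',\dots$ in turn. The resulting sequence passes within $4C2^{-N}$ of $p_n$ and of $q_n$ for every $n\ge N$. Since $p_n\rightharpoonup u\ne0$ and $q_n\rightharpoonup0$, the numbers $\langle x_k,u\rangle$ do not converge when $N$ is large. This proves (i).

For (ii), Lemma 1(iii) gives $Fix(S_n)=\Gamma$. We have $p_n-S_np_n\to0$ and $p_n\rightharpoonup u$. However, $u\notin\Gamma$, because $P_\Gamma u=0$. □

Together with the known positive result for three sets [10,11], part (i) shows that four is the least number of closed convex sets with a common point for which weak convergence of unrestricted products can fail.

## 5. Conclusions

For uniformly averaged operators with a common fixed point, condition (Z) can be replaced by conditions on the control alone, with one operator evaluation per step. The necessary conditions (C1) and (C2) suffice for two operators and for three projections, and both numbers are optimal in $\ell^2$. For the weights $(k+1)^{-\rho}$, the admissible waiting times are $O(k^{\rho/2})$ for finite families of arbitrary size and $o(k^{\rho/2})$ for countable families.

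We have not determined the exact threshold for three operators, or for a fixed number $m\ge4$ of projections. In these cases $O(k^{\rho/2})$ suffices and $o(k^\rho)$ does not.
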